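# Exact Tail Conditions for Consistent and Stable $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data have finite variance and the population optimum is unique, $k$-means is consistent and returns nearly the same clustering on independent samples. The population problem also makes sense for many laws of infinite variance, but recent examples show that consistency can then fail. We determine exactly when it holds, with no moment or regularity assumption. The empirical centers are almost surely bounded if and only if the variance is finite, which is a converse to Pollard's theorem. They are bounded in probability if and only if $t^2\Pr(|X|>t)\to0$. If this function is unbounded, the clustering collapses to a single cluster. In the remaining critical range, consistency is decided by one inequality involving two integers attached to the law. The same inequality decides stability whenever the population solution is unique. Finally, clipping the $m_n$ largest observations gives consistency for every law with a finite population value if and only if $m_n\to\infty$ and $m_n/n\to0$.

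## 1 Introduction

Clusterings are often validated by checking that they reappear on fresh data. For $k$-means, the justification is that a unique population optimum attracts the empirical centers [1], so independent runs agree [2, 3]. This argument needs finite variance, and it leaves a basic question open: *for which distributions does $k$-means recover its population solution?*

**From examples to a characterization.** Blanchard, Jaffe and Zhivotovskiy [4] observed that a finite mean suffices to define the population objective. They showed by example that empirical centers can then fail to converge, even when the optimum is unique. To our knowledge, no necessary and sufficient condition for consistency was known.

**A gap view of heavy tails.** A center can lower the cost by splitting the bulk of the data or by serving the far tail. The second use has a well-defined asymptotic value $g$. A population cluster is secure when its marginal value exceeds $g$ by more than the estimation error. Under critical tails this error need not vanish, because a few observations of size $\sqrt n$ change the objective by a constant. The outcome then depends on how many centers these observations can capture.

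**Contributions.**

1. **Characterization.** For every law on $\mathbb R^d$ and every $k\ge2$, we decide whether $k$-means collapses, is consistent, or is both inconsistent and unstable (Theorem 4.1).
2. **Converse to Pollard's theorem.** We give the exact tail conditions for convergence of the centers in probability and almost surely (Theorem 4.2).
3. **Remedy.** We identify all clipping schedules that are consistent without prior knowledge of the law (Theorem 5.1).

## 2 Related Work

**Background.** Pollard [1] proved strong consistency under finite variance. Ben-David, von Luxburg and Pál [2] related stability to uniqueness of the optimum, and Ben-David, Pál and Simon [5] proved the equivalence for finitely supported laws. Shamir and Tishby [6] studied the rescaled instability of regular densities. See [3] for a survey.

**Infinite variance.** The closest work is [4]. It traces inconsistency to very small clusters formed by outliers, and it restores consistency by imposing a minimum cluster size. The imposed fraction must lie below an unknown population quantity. The renormalized objective, the picture of escaping centers and the Pareto example in Section 6 are due to that paper.

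**Robust clustering and clipping.** Guarantees for robust estimators under finite variance appear in [7, 8]. Trimmed $k$-means [9] needs no moments, but trimming a fixed fraction changes the target. Trimming a growing but vanishing fraction is classical for sums [10]. Huang [11] uses quantile clipping to keep an estimation error below an eigengap for linear probes, and clipping serves the same purpose in Theorem 5.1.

**Position of this work.** We replace sufficient conditions and isolated counterexamples by equivalences. Comparing an optimization problem with its value at infinity is the idea behind concentration–compactness [12]. Rescaled tail measures are standard in extreme value theory [13].

## 3 Preliminaries

**Data and codebooks.** Let $X,X_1,X_2,\dots$ be independent with law $P$ on $\mathbb R^d$, and let $P_n$ be the empirical measure. A *$j$-codebook* is a list of $j$ centers, and $\cup$ denotes concatenation. We write $\hat c_n$ for a $k$-codebook minimizing $\int\min_{a\in c}|x-a|^2\,dP_n$. The closed ball with center $a$ and radius $\rho$ is $\mathbb B(a,\rho)$.

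**Population objective.** Put $\varphi_a(x)=|x|^2-|x-a|^2=2\langle a,x\rangle-|a|^2$. For a law $\mu$ with finite mean, define
$$W_\mu(c)=\int\max_{a\in c}\varphi_a\,d\mu,\qquad G_\mu(c)=W_\mu(c\cup\{0\})=\int\max_{a\in c}(\varphi_a)_+\,d\mu,$$
with $G_\mu(\emptyset)=0$. Under finite variance, maximizing $W_\mu$ is the same as minimizing the usual cost. Note that $G_\mu(c\cup c')\le G_\mu(c)+G_\mu(c')$.

We drop the subscript when $\mu=P$. Let $W_j$ be the supremum of $W$ over $j$-codebooks. A $j$-codebook attaining it is *optimal*.

**Tails.** Let
$$T(t)=t^2\Pr(|X|>t),\qquad K=\sup_{t>0}T(t).$$
For $k\ge2$, Lemma A.2 shows that $K<\infty$ exactly when the mean and $W_k$ are both finite. In that case the *tail gain* is
$$g=\limsup_{|a|\to\infty}G(a).$$

The measures $\nu_n=n\Pr(X/\sqrt n\in\cdot)$ satisfy $\nu_n(|z|>s)\le K/s^2$. They are therefore relatively compact for vague convergence on $\mathbb R^d\setminus\{0\}$. The *tail multiplicity* $N\in\{0,1,\dots,\infty\}$ is the supremum of the number of support points of their subsequential limits. It counts the locations at which observations of size $\sqrt n$ can appear together. We have $N=0$ if and only if $T(t)\to0$.

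**Gap and target.** The marginal gains $\lambda_j=W_j-W_{j-1}$ satisfy $\lambda_j\ge g$ (Lemma A.4). Let $r$ be the largest $j\in\{2,\dots,k\}$ with $\lambda_j>g$, and put
$$\operatorname{gap}=\lambda_r-g.$$
If there is no such $j$, put $r=1$ and $\operatorname{gap}=\infty$.

The *target* $\mathcal S$ is the set of optimal $j$-codebooks with $r\le j\le k$. It is nonempty, and it consists of exactly the codebooks that remain of maximizing sequences for $W_k$ after divergent centers are discarded (Lemma A.4). When $r=k$, it is the usual set of population solutions.

**Consistency and stability.** Let $\ell_c(x)$ be the index of the center nearest to $x$, with ties going to the smallest index. The minimal matching distance is
$$\operatorname{dis}(c,c')=\min_\pi\Pr\{\ell_c(X)\ne\pi(\ell_{c'}(X))\},$$
where $\pi$ ranges over permutations of $\{1,\dots,k\}$. We call $k$-means *consistent* if $\operatorname{dis}(\hat c_n,\mathcal S)\to0$ in probability. We call it *stable* if $\mathbb E\operatorname{dis}(\hat c_n,\hat c_n')\to0$, where $\hat c_n'$ comes from an independent sample.

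**Notation.**

| Quantity | Meaning | Role |
|---|---|---|
| $K$ | weak second moment | separates collapse from the other regimes |
| $g$ | value of a center at infinity | threshold for marginal gains |
| $r$ | last index whose gain exceeds $g$ | centers that must stay finite |
| $\operatorname{gap}$ | $\lambda_r-g$ | tolerable estimation error |
| $N$ | tail multiplicity | centers that outliers can capture |

## 4 The Tail-Gap Criterion

The bulk needs $r$ centers and the outliers can claim $N$. Consistency holds when $k$ covers both demands, or when the bulk needs only the one center that it always keeps.

### 4.1 Condensed Assumptions

- **(S) Support.** The integers $d\ge1$ and $k\ge2$ are fixed, and $P$ has at least $k$ support points.
- **(E) Exact optimization.** The codebook $\hat c_n$ is any measurable choice of global empirical minimizer.

### 4.2 Theorems

**Theorem 4.1 (Characterization).** *Under (S) and (E), the following hold.*

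1. ***Collapse.*** *If $K=\infty$, then almost surely the $P$-mass of the largest cell of $\hat c_n$ tends to one. In particular, $k$-means is stable.*
2. ***Consistency.*** *If $K<\infty$ and $r\le\max\{1,k-N\}$, then $k$-means is consistent. It is stable if $\mathcal S$ is a single codebook up to order.*
3. ***Instability.*** *If $K<\infty$ and $r>\max\{1,k-N\}$, then $k$-means is neither consistent nor stable.*

For example, suppose that all population maximizing sequences converge, up to order, to the same $k$-codebook. Then $r=k$, so $k$-means is stable if and only if $T(t)\to0$.

**Theorem 4.2 (Converse to Pollard's theorem).** *Under (S) and (E), the following hold.*

1. ***Weak law.*** *The centers $\hat c_n$ are bounded in probability if and only if $T(t)\to0$. In that case the optimal $k$-codebooks form a nonempty compact set, and the Euclidean distance from $\hat c_n$ to this set tends to zero in probability.*
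2. ***Strong law.*** *If $\mathbb E|X|^2<\infty$, this convergence holds almost surely. If $\mathbb E|X|^2=\infty$, the sequence $(\hat c_n)$ is almost surely unbounded.*

The first sentence of the strong law is classical [1].

**Proof sketch.** Finite and escaping centers contribute additively to the objective in the limit. Hence the finite centers solve a population problem of some size $j$, and $j\ge r$ whenever the estimation error is below the gap. After clipping at radius $B$, this error is $O(B\sqrt{K/n})$.

With probability bounded away from zero, no observation exceeds $\varepsilon\sqrt n$ and $j\ge r$. Along a subsequence, again with probability bounded away from zero, outliers capture $\min\{N,k-1\}$ centers. These two outcomes conflict precisely in case 3. In case 2, the outliers are served without taking a needed center from the bulk. Appendix A gives the full proofs.

## 5 Interpreting and Applying the Criterion

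**Geometric interpretation.** The target $\mathcal S$ is the set of maximizers of $W(c)-g\cdot\operatorname{length}(c)$ over codebooks of length at most $k$. The tail therefore acts as a penalty of $g$ per cluster. The penalty is zero when $T(t)\to0$, and collapse corresponds to an infinite penalty.

**Practical use.** Write $x^B=x\min\{1,B/|x|\}$, with $0^B=0$. Given integers $0\le m_n<n$, *clipped $k$-means* has three steps.

1. Let $\hat B_n$ be the $(m_n+1)$-th largest of $|X_1|,\dots,|X_n|$.
2. Replace each $X_i$ by $X_i^{\hat B_n}$.
3. Return a $k$-means solution $\tilde c_n$ for the clipped sample, with centers in its convex hull.

**Theorem 5.1 (Exact clipping range).** *Clipped $k$-means is consistent for every $P$ satisfying (S) and $K<\infty$ if and only if*
$$m_n\to\infty\quad\text{and}\quad m_n/n\to0.$$
*For these schedules, the excess risk $W_k-W(\tilde c_n)$ also tends to zero in probability. For a constant schedule $m_n=m\ge1$ and every $\delta>0$,*
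$$\limsup_n\Pr\{\operatorname{dis}(\tilde c_n,\mathcal S)>\delta\}\le e^{-m/6}+\frac{C_{d,k}\,K}{\operatorname{gap}\cdot\sqrt m}.$$

Thus a single schedule, such as $m_n=\lfloor\log n\rfloor$, works whenever the population value is finite. It needs no lower bound on cluster sizes, and $W_k$ need not be attained.

**Limitations.** The results are asymptotic and concern global optima. In case 2 of Theorem 4.1, if $\mathcal S$ has several elements, we prove convergence to the set but do not determine which elements are selected.

## 6 Examples

All examples are on the line, where cells are intervals. A cell with its center at the centroid contributes $(\text{first moment})^2/\text{mass}$ to $W$.

### 6.1 Geometry: The Same Tail with Different Outcomes

Take $k=2$ and $X$ symmetric.

If $\Pr(|X|>t)=t^{-2}$ for $t\ge1$, then $g=2$, $N=\infty$ and $W_1=0$. A cut at $s\ge1$ has value $2/(1-\frac1{2s^2})$. Hence $W_2=4$, attained only at $\{-2,2\}$, and $r=2$. The optimum is unique, yet $k$-means is unstable.

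If $\Pr(|X|>t)=(1+t)^{-2}$, then again $g=2$, $N=\infty$ and $W_1=0$. A cut at $s\ge0$ now has value
$$\frac{1+4s+4s^2}{1+4s+2s^2}<2.$$
Hence $W_2=2$ is not attained and $r=1$. Here $k$-means is stable and converges to one cluster.

### 6.2 Probability: Weak but Not Strong Convergence

Suppose $T(t)=1/\log t$ for large $t$, so that the variance is infinite. The centers approach the optimal set in probability, although they are almost surely unbounded.

### 6.3 Multiplicity: One Spare Center

Let $\varepsilon=1/100$ and $t_i=4^{i^2}$ for $i\ge1$. Put mass $p_i=\varepsilon(1-2^{-i})t_i^{-2}$ at $t_i$, and split the remaining mass equally between $\pm1$. Since $t_{i+1}/t_i\to\infty$ and $p_it_i^2\to\varepsilon$, we have $N=1$.

A cell whose smallest atom is $t_i$ has value at most $p_it_i^2(1+4t_i/t_{i+1})^2<\varepsilon$. Also $G(t_i)\ge p_it_i^2$, so $g=\varepsilon$.

A partition into at most three intervals that keeps $\pm1$ together has value below $3\varepsilon$. The cut at zero has value $w>0.99$. A further cut lowers the value of the cell containing $1$ and adds a cell of value below $\varepsilon$. Thus $W_2=w$ is uniquely attained, while $W_3=w+\varepsilon$ is not attained.

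For both $k=2$ and $k=3$ we get $r=2$ and the same unique target. Theorem 4.1 gives instability for $k=2$ and stability for $k=3$.

## 7 Discussion and Future Directions

**Stability as a diagnostic.** When $K=\infty$, every $k$ is asymptotically stable, although the limiting partition is trivial. Under critical tails, a unique and well-separated optimum is unstable. Stability scores on heavy-tailed data can therefore mislead in both directions.

**Extensions.** Two natural next questions are the limiting distribution of the number of finite centers in case 3 and the corresponding criterion for other powers of the distance. Infinite-dimensional spaces would need different covering and concentration arguments.

## 8 Conclusion

The function $t^2\Pr(|X|>t)$ separates classical behavior, a critical range and collapse. Whenever the population value is finite, $k$-means is consistent exactly when $r\le\max\{1,k-N\}$. Clipping a growing but vanishing fraction of the sample makes it consistent for all such laws.

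## References

1. D. Pollard. Strong consistency of $k$-means clustering. *Annals of Statistics*, 1981.
2. S. Ben-David, U. von Luxburg and D. Pál. A sober look at clustering stability. *COLT*, 2006.
3. U. von Luxburg. Clustering stability: an overview. arXiv:1007.1075, 2010.
4. M. Blanchard, A. Q. Jaffe and N. Zhivotovskiy. Consistency and inconsistency in $k$-means clustering. arXiv:2507.06226, 2025.
5. S. Ben-David, D. Pál and H. U. Simon. Stability of $k$-means clustering. *COLT*, 2007.
6. O. Shamir and N. Tishby. Model selection and stability in $k$-means clustering. *COLT*, 2008.
7. C. Brownlees, E. Joly and G. Lugosi. Empirical risk minimization for heavy-tailed losses. *Annals of Statistics*, 2015.
8. Y. Klochkov, A. Kroshnin and N. Zhivotovskiy. Robust $k$-means clustering for distributions with two moments. *Annals of Statistics*, 2021.
9. J. A. Cuesta-Albertos, A. Gordaliza and C. Matrán. Trimmed $k$-means: an attempt to robustify quantizers. *Annals of Statistics*, 1997.
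10. S. Csörgő, E. Haeusler and D. M. Mason. The asymptotic distribution of trimmed sums. *Annals of Probability*, 1988.
11. W. H.-C. Huang. Spectral identifiability for interpretable probe geometry. arXiv:2511.16288, 2025.
12. P.-L. Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. *Annales de l'IHP, Analyse non linéaire*, 1984.
13. S. I. Resnick. *Heavy-Tail Phenomena*. Springer, 2007.
14. S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
15. J. A. Hartigan. *Clustering Algorithms*. Wiley, 1975.
16. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## Appendix A: Formal Statements and Proofs

By (S), we have $K>0$, and almost surely the sample eventually contains $k$ distinct points.

### Step 1: Optimal codebooks and tails

The first lemma is standard under finite variance [14].

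**Lemma A.1.** *Let $\mu$ have finite mean and at least $j$ support points, and let $c$ maximize $W_\mu$ over $j$-codebooks. Then the centers are distinct, each cell has positive mass, each center is the centroid of its cell, and ties have $\mu$-measure zero.*

*Proof.* Adding a support point that is not already a center strictly increases $W_\mu$. A repeated center, or one with a null cell, could be exchanged for such a point. So neither occurs.

Fix any measurable assignment of points to nearest centers, with cells $A_a$. Moving a center while keeping the cells gives a lower bound on the new value of $W_\mu$. Optimality therefore forces $\int_{A_a}(x-a)\,d\mu=0$.

Let $Y$ be the set where two distinct centers $a,a'$ are both nearest. Compare the assignments that send all of $Y$ to $a$ and all of $Y$ to $a'$. This gives $\int_Y(x-a)\,d\mu=\int_Y(x-a')\,d\mu=0$, so $\mu(Y)=0$. ∎

**Lemma A.2.**

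*(a) If $K<\infty$, then the mean is finite, $G(c)\le4kK$ for codebooks of length at most $k$, and $0\le W_j\le4kK$ for $j\le k$. Moreover, $g\le4\limsup_tT(t)$.*

*(b) If $K=\infty$, then $\limsup_{|a|\to\infty}|a|^2P(\mathbb B(a,|a|/4))=\infty$. If the mean is also finite, then $W_2=\infty$.*

*(c) If $K<\infty$, then $N=0$ if and only if $T(t)\to0$.*

*Proof.* (a) For $s>0$ we have $\mathbb E(|X|-s)_+=\int_s^\infty T(t)t^{-2}dt\le s^{-1}\sup_{t\ge s}T(t)$. Since $(\varphi_a)_+\le2|a|(|x|-|a|/2)_+$, it follows that $G(a)\le4\sup_{t\ge|a|/2}T(t)$. Now use subadditivity, $W\le G$ and $W(\{0\})=0$.

(b) The annulus $\{t<|x|\le2t\}$ is covered by $C_d$ balls of radius $t/4$ centered in it. If the limsup were finite, the annulus would have mass $O(t^{-2})$. Summing over dyadic annuli would give $K<\infty$. For the second claim, $\varphi_a\ge|a|^2/2$ on $\mathbb B(a,|a|/4)$, and $W_2\ge G(a)$.

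(c) We have $\nu_n(|z|>s)=T(s\sqrt n)/s^2$, so $T\to0$ implies $N=0$. Conversely, suppose $T(t_i)\ge\eta>0$ with $t_i\to\infty$. For $n=\lceil t_i^2\rceil$ and large $i$, we get $\nu_n(|z|\ge1/2)\ge\eta$. Choose $s$ with $K/s^2\le\eta/2$. Every vague limit along these indices gives mass at least $\eta/2$ to the compact set $\{1/2\le|z|\le s\}$. ∎

### Step 2: Collapse

We prove Theorem 4.1(1), allowing the mean to be infinite. Intersections of a ball with at most $k$ open or closed halfspaces form a VC class. We work on the almost sure event that $P_n\to P$ uniformly on this class.

*Claim. For each $\rho>0$, eventually at most one center lies in $\mathbb B(0,\rho)$.*

By Lemma A.2(b), choose $a_1,\dots,a_k$ with
$$|a_{i+1}|\ge10|a_i|,\qquad |a_i|^2P(\mathbb B(a_i,|a_i|/4))>32\rho^2.$$
Suppose two centers lie in $\mathbb B(0,\rho)$. Delete one and assign its cell to the other. By the centroid condition, the empirical cost rises by at most $4\rho^2$.

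The balls $\mathbb B(a_i,3|a_i|/4)$ are disjoint, so one of them contains none of the remaining $k-1$ centers. Inserting the corresponding $a_i$ lowers the cost by at least
$$\left(\tfrac14-\tfrac1{16}\right)|a_i|^2P_n(\mathbb B(a_i,|a_i|/4)).$$
This exceeds $6\rho^2$ for large $n$, which contradicts optimality and proves the claim.

Now suppose that, for infinitely many $n$, two cells have $P$-mass at least $3\varepsilon$. Call their centers $a$ and $a'$. Choose $\rho$ with $\Pr(|X|>\rho)<\varepsilon$. For large such $n$, both cells have empirical mass at least $\varepsilon$ inside $\mathbb B(0,\rho)$.

We use a transfer move of Hartigan's type [15]. Let the part of the cell of $a$ inside $\mathbb B(0,\rho)$ have empirical mass $p\ge\varepsilon$ and centroid $s$. Reassign this part to $a'$.

Both cells meet the ball, so $\big||a|-|a'|\big|\le2\rho$. The affine function $|x-a'|^2-|x-a|^2$ is nonpositive somewhere in the ball. The reassignment therefore costs at most
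$$4p\rho|a-a'|\le8p\rho(|a'|+\rho).$$
Moving $a'$ to the centroid of its enlarged cell then saves at least $p^2|s-a'|^2$. Optimality gives
$$\varepsilon(|a'|-\rho)_+^2\le8\rho(|a'|+\rho).$$
Thus $a'$ and $a$ are bounded independently of $n$, contradicting the claim.

The second largest cell mass therefore tends to zero, and the largest tends to one. Stability follows from the triangle inequality and bounded convergence. ∎

### Step 3: Separating finite and escaping centers

From here through Step 7, assume $K<\infty$.

Call a sequence of laws $\mu_n$ with finite means *regular* if $\mu_n\to P$ weakly and $\int|x|\,d\mu_n\to\mathbb E|X|$. For such a sequence, integrals of continuous functions of linear growth converge, and
$$\tau(R):=\sup_n\int_{|x|>R}|x|\,d\mu_n\to0\qquad(R\to\infty).$$
Also, $\mu_n$ eventually has at least $k$ support points. The constant sequence $P$ is regular, and $(P_n)$ is regular almost surely.

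Lists $e_n$ *escape* if their smallest norm tends to infinity. Empty lists count as escaping. Codebooks $c_n$ *settle to* $b$ if, after reordering, $c_n=b_n\cup e_n$ with $b_n\to b$ and $e_n$ escaping. Every sequence of codebooks of bounded length has a subsequence that settles, possibly to the empty list.

If $c_n$ settles to an optimal codebook $b$ of length at most $k$, then labels converge $P$-almost everywhere, because the ties of $b$ are null. Hence the cell masses converge and $\operatorname{dis}(c_n,b)\to0$.

**Lemma A.3 (Additivity).** *If $\mu_n$ is regular, $b_n\to b\ne\emptyset$ and $e_n$ escapes, then*
$$W_{\mu_n}(b_n\cup e_n)=W(b)+G_{\mu_n}(e_n)+o(1).$$

*Proof.* Let all $b_n$ lie in $\mathbb B(0,\rho)$. For $a,a'$ in this ball, $|\varphi_a-\varphi_{a'}|\le2(|x|+\rho)|a-a'|$. Hence $W_{\mu_n}(b_n)\to W(b)$, which covers empty $e_n$.

Otherwise let $R_n$ be the smallest norm in $e_n$, and take $n$ large enough that $R_n\ge4\rho$. Put $u=\max_{a\in b_n}\varphi_a$ and $w=\max_{a\in e_n}\varphi_a$. Then
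$$|\max\{u,w\}-u-w_+|=|(w-u)_+-w_+|\le|u|.$$
If $|x|\le R_n/4$, then $x$ is closer to the origin and to $b_n$ than to $e_n$. So $w\le\min\{u,0\}$ and the left side vanishes. If $|x|>R_n/4$, then $|u|\le3\rho|x|$. The integrated error is at most $3\rho\,\tau(R_n/4)\to0$. ∎

**Lemma A.4 (Population structure).** *We have $\lambda_j\ge g$ for $2\le j\le k$. Consequently,*
$$W_j-jg=W_k-kg\quad(r\le j\le k),\qquad W_j-jg\le W_k-kg-\operatorname{gap}\quad(j<r).\tag{A.1}$$
*An optimal $r$-codebook exists. The set $\mathcal S$ consists of exactly the codebooks to which maximizing sequences for $W_k$ can settle. Finally, there is $\theta>0$ such that*
$$\operatorname{dis}(s,c)\ge\theta\quad\text{for all }s\in\mathcal S\text{ and all }c\text{ with fewer than }r\text{ centers}.\tag{A.2}$$

*Proof.* By Lemma A.3 with $\mu_n=P$, one arbitrarily distant center can raise the value of any fixed codebook by an amount arbitrarily close to $g$. This gives $\lambda_j\ge g$, and (A.1) follows from the definition of $r$. Repeating the insertion completes any $s\in\mathcal S$ to a maximizing sequence for $W_k$ that settles to $s$.

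Next let $r\le l\le k$, and let $s_n$ be $l$-codebooks with $W(s_n)\to W_l$ that settle to $b$ of length $j$. If $j=0$, then $\max_{a\in s_n}\varphi_a\to-\infty$ pointwise, while its positive part has integral at most $4kK$. Fatou's lemma would give $W(s_n)\to-\infty$. Hence $j\ge1$, and Lemma A.3 gives
$$W_l\le W(b)+(l-j)g\le W_j+(l-j)g\le W_l.$$
So $b$ is optimal, and $j\ge r$ by (A.1). Taking $l=r$ proves existence. Taking $l=k$ completes the description of $\mathcal S$.

In particular, every sequence in $\mathcal S$ has a subsequence that settles to an element of $\mathcal S$. That element has at least $r$ cells of positive mass. So the $r$-th largest cell mass is bounded below on $\mathcal S$ by some $\theta>0$. A codebook with fewer than $r$ centers leaves one of these $r$ cells unmatched, which proves (A.2). ∎

**Lemma A.5 (Comparison).** *Let $\mu_n$ be regular, and let $c_n$ maximize $W_{\mu_n}$ over $k$-codebooks. Suppose $c_n=b_n\cup e_n$ settles to $b$ of length $j$. Then $j\ge1$ and $b$ is optimal. For any escaping lists $e_n'$ of fixed length $l\le k-1$,*
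$$\liminf_n\,[G_{\mu_n}(e_n)-G_{\mu_n}(e_n')]\ge W_{k-l}-W_j.\tag{A.3}$$

*Proof.* Some cell has $\mu_n$-mass at least $1/k$. Its centroid has norm at most $k\int|x|\,d\mu_n$, so $j\ge1$.

For any fixed $(k-l)$-codebook $b'$, optimality gives $W_{\mu_n}(c_n)\ge W_{\mu_n}(b'\cup e_n')$. Apply Lemma A.3 to both sides and take the supremum over $b'$. This gives (A.3) with $W(b)$ in place of $W_j$. The choice $e_n'=e_n$ shows that $W(b)=W_j$. ∎

We will use the following *subsequence principle*. Let $H_n$ be events and $\mathcal T$ a set of codebooks. Suppose that almost surely, whenever $\hat c_n$ settles along a subsequence on which $H_n$ occurs, the limit belongs to $\mathcal T$. Then
$$\operatorname{dis}(\hat c_n,\mathcal T)\,\mathbf 1_{H_n}\to0\quad\text{almost surely}.$$
Indeed, a subsequence violating this has a further subsequence that settles. Its limit is optimal by Lemma A.5, so the distance to that limit tends to zero, a contradiction. The same argument applies to optimizers of any almost surely regular sequence.

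### Step 4: Estimation error below the gap

Define the one-sided error
$$\Delta(\mu)=\sup_e\,[G_\mu(e)-G(e)],$$
where $e$ ranges over lists of length at most $k$.

**Lemma A.6 (Gap).** *In the setting of Lemma A.5, let $\Delta=\limsup_n\Delta(\mu_n)$. Then $\limsup_n[W_k-W(c_n)]\le\Delta$. If $\Delta<\operatorname{gap}$, then $b\in\mathcal S$.*

*Proof.* Taking $e_n'=\emptyset$ in (A.3) gives
$$W_k-W_j\le\liminf_nG(e_n)+\Delta\le(k-j)g+\Delta.$$
Lemma A.3 gives $W(c_n)=W_j+G(e_n)+o(1)$, which proves the first claim. If $j<r$, the display and (A.1) force $\Delta\ge\operatorname{gap}$. ∎

**Lemma A.7 (Clipped concentration).** *Let $Q$ be a law with $t^2Q(|x|>t)\le K$ for all $t$, and let $Q_n$ be the empirical measure of $n$ independent draws. Put*
$$D_n(B)=\sup_e\Big|\int\max_{a\in e}\varphi_a(x^B)_+\,d(Q_n-Q)\Big|,$$
*where $e$ has length at most $k$. Then $\mathbb ED_n(B)\le C_{d,k}B\sqrt{K/n}$.*

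*Proof.* We use the following maximal inequality [16, Theorems 2.6.7 and 2.14.1]. A pointwise measurable VC-subgraph class of index at most $V$, with envelope $F$, satisfies
$$\mathbb E\sup_f|(Q_n-Q)f|\le C_V\|F\|_{L^2(Q)}/\sqrt n.$$

With $a_0=0$, telescoping gives
$$\max_{0\le i\le l}\varphi_{a_i}=\sum_{i=1}^l\Big(\min_{i'<i}(\varphi_{a_i}-\varphi_{a_{i'}})\Big)_+.$$
It therefore suffices to bound the supremum over single summands, evaluated at $x^B$. Each summand is the positive part of a minimum of at most $k$ functions from a fixed vector space of dimension at most $d+1$. The summands thus form a VC-subgraph class whose index depends only on $d$ and $k$ [16, Lemmas 2.6.15 and 2.6.18]. Continuity in the centers gives pointwise measurability.

The summand with $a_i=a$ is at most $\varphi_a(x^B)_+$, so it vanishes if $a=0$ or $|a|\ge2B$. For $h\ge0$, let $s_h=2^{1-h}B$. The subclass with $s_h/2<|a|\le s_h$ has envelope
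$$F_h(x)=2s_h\min\{|x|,B\}\,\mathbf 1\{|x|>s_h/4\}.$$
For $0<u\le B$,
$$\int_{|x|>u}\min\{|x|,B\}^2dQ=u^2Q(|x|>u)+\int_u^B2t\,Q(|x|>t)\,dt\le K\big(1+2\log(B/u)\big).$$
Hence $\|F_h\|_{L^2(Q)}\le2^{2-h}B\sqrt{K(3+2h)}$. Summing the maximal inequality over $h$ proves the lemma. ∎

The quantity $\varphi_a(x^B)_+$ is nondecreasing in $B$ and is at most $\varphi_a(x)_+$. This is because it can be positive only when $\langle a,x\rangle>0$. Taking $Q=P$, we get for all $B'\le B$ and all lists $e$ of length at most $k$,
$$\int\max_{a\in e}\varphi_a(x^{B'})_+\,dP_n\le G(e)+D_n(B).\tag{A.4}$$

### Step 5: Capture by outliers

**Lemma A.8 (Capture).** *In the setting of Lemma A.5, suppose there are balls $\mathbb B(y_{n,i},\rho_n)$, for $1\le i\le q$, with*
$$\rho_n^2\,\mu_n(\mathbb B(y_{n,i},\rho_n))\ge2kK.$$
*Suppose also that the enlarged balls $\mathbb B(y_{n,i},3\rho_n)$ are disjoint, and that their distances from the origin tend to infinity. Then $j\le\max\{1,k-q\}$.*

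*Proof.* Otherwise $j\ge2$ and $e_n$ has fewer than $q$ centers. So some enlarged ball, with center $y_n$, contains no point of $e_n\cup\{0\}$. The lists $e_n'=e_n\cup\{y_n\}$ escape and have length $k-j+1\le k-1$.

Each point of $\mathbb B(y_n,\rho_n)$ is within $\rho_n$ of $y_n$ and at least $2\rho_n$ from $e_n\cup\{0\}$. Hence $G_{\mu_n}(e_n')-G_{\mu_n}(e_n)\ge6kK$. By (A.3), $W_j-W_{j-1}\ge6kK$, contradicting Lemma A.2(a). ∎

**Capture events.** Let $q$ be an integer with $1\le q\le N$. Along some infinite set of indices $I$, the measures $\nu_n$ converge to a measure $\nu$ with distinct support points $z_1,\dots,z_q$. Choose $\rho>0$ so that the balls $\mathbb B(z_i,3\rho)$ are disjoint and miss the origin. Fix an integer $M\ge2kK/\rho^2$.

For $n\in I$, let $F_n$ be the event that each ball $\sqrt n\,\mathbb B(z_i,\rho)$ contains at least $M$ observations. Split the sample into $qM$ blocks of size $\lfloor n/(qM)\rfloor$, and assign $M$ blocks to each ball. Since $\liminf_{n\in I}\nu_n(\mathbb B(z_i,\rho))>0$, each block hits its ball with probability bounded away from zero. By independence,
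$$\liminf_{n\in I}\Pr(F_n)>0.\tag{A.5}$$
By Lemma A.8 with $\rho_n=\rho\sqrt n$, any limit of $\hat c_n$ along these events has at most $\max\{1,k-q\}$ centers.

### Step 6: Instability

We prove Theorem 4.1(3). Its hypothesis implies $r\ge2$ and $N\ge1$. Take the capture events with $q=\min\{N,k-1\}$. Limits along them lie in the set $\mathcal T$ of codebooks with fewer than $r$ centers. The subsequence principle, (A.2) and (A.5) show that $k$-means is inconsistent.

Next consider $E_n=\{\Delta(P_n)\le\operatorname{gap}/2\}$. Put $B=\varepsilon\sqrt n$, where $\varepsilon>0$ will be fixed below. For large $n$, all observations have norm at most $B$ with probability at least
$$\big(1-K/(\varepsilon^2n)\big)^n\to e^{-K/\varepsilon^2}.$$
Conditionally on this event, they are independent with law $Q=P(\,\cdot\mid|x|\le B)$. This law satisfies $Q(|x|>t)\le P(|x|>t)$. By Lemma A.2(a), uniformly in $e$,
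$$G_Q(e)\le G(e)/P(|x|\le B)\le G(e)+o(1).$$
Clipping at $B$ has no effect under $Q$. Lemma A.7 and Markov's inequality therefore give, with conditional probability at least $1/2$,
$$\Delta(P_n)\le2C_{d,k}\,\varepsilon\sqrt K+o(1).$$
Choose $\varepsilon$ so that the first term is $\operatorname{gap}/4$. Then $\liminf_n\Pr(E_n)>0$. By Lemma A.6, limits along $E_n$ lie in $\mathcal S$.

Now take two independent samples. For large $n\in I$, the first satisfies $E_n$ and the second satisfies $F_n$ with probability at least some $p>0$. On this event, the first output approaches $\mathcal S$ and the second approaches $\mathcal T$. By (A.2),
$$\liminf_{n\in I}\mathbb E\operatorname{dis}(\hat c_n,\hat c_n')\ge p\theta>0.\qquad∎$$

### Step 7: Consistency

We prove Theorem 4.1(2). If $r=1$, every limit lies in $\mathcal S$ by Lemma A.5, and we are done. So assume $r\ge2$ and $N\le k-r$.

It suffices to prove convergence along a further subsequence of any given subsequence. We may thus assume $\nu_n\to\nu$, where the support $Z$ of $\nu$ has $q\le N$ points.

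**Locating the outliers.** For fixed $\varepsilon>0$, let
$$A_\varepsilon=\{z:|z|\ge\varepsilon,\ \operatorname{dist}(z,Z)\ge\varepsilon\},$$
with $\operatorname{dist}(z,\emptyset)=\infty$. Vague convergence and the bound $\nu_n(|z|>s)\le K/s^2$ give $\nu_n(A_\varepsilon)\to0$. Choose $\varepsilon_n\to0$ slowly enough that $\nu_n(A_{\varepsilon_n})\to0$.

Put $B_n=\varepsilon_n\sqrt n$, and call an observation an *outlier* if its norm exceeds $B_n$. Let $H_n$ be the event that:

1. every outlier is within $B_n$ of $\sqrt nZ$;
2. there are at most $\varepsilon_n^{-1/2}$ outliers;
3. $D_n(B_n)\le\varepsilon_n^{1/2}$, with $Q=P$.

Condition 1 fails with probability at most $\nu_n(A_{\varepsilon_n})$. If $Z$ is empty, it excludes outliers altogether. Otherwise let $\zeta=\min_{z\in Z}|z|$. For large $n$, condition 1 forces each outlier to have norm above $\zeta\sqrt n/2$, and the expected number of such observations is at most $4K/\zeta^2$. Markov's inequality then handles condition 2. Together with Lemma A.7, it also handles condition 3. Hence $\Pr(H_n)\to1$.

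**Valuing the escaping centers.** Suppose $\hat c_n=b_n\cup e_n$ settles to $b$ of length $j$ along a subsequence on which $H_n$ occurs. Split $e_n$ into the list $u_n$ of centers with norm below $2B_n$ and the list $v_n$ of the others. Pass to a subsequence on which both lengths are constant.

Take $a\in u_n$. By (A.4), the non-outliers contribute at most $G(a)+o(1)\le g+o(1)$ to $G_{P_n}(a)$. Each outlier has norm $O(\sqrt n)$ and contributes at most $2|a||X_i|/n=O(\varepsilon_n)$. By condition 2,
$$G_{P_n}(a)\le g+o(1).$$

The centers in $v_n$ gain nothing on non-outliers. Conditions 1 and 2 therefore give
$$G_{P_n}(v_n)\le\frac1n\sum_{\text{outliers}}|X_i|^2\le G_{P_n}(\sqrt nZ)+\varepsilon_n^{3/2}.$$

**Comparison.** Let $e_n'=v_n$ if $v_n$ has at most $q$ centers, and let $e_n'=\sqrt nZ$ otherwise. These lists escape and have a constant length $l\le q\le k-r$. Moreover, $u_n$ has at most $k-j-l$ centers. Subadditivity gives
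$$G_{P_n}(e_n)\le G_{P_n}(e_n')+(k-j-l)g+o(1).$$
By (A.3),
$$W_j-jg\ge W_{k-l}-(k-l)g.$$
Since $k-l\ge r$, (A.1) forces $j\ge r$. So $b\in\mathcal S$, and the subsequence principle proves consistency. If $\mathcal S$ is a single codebook, the triangle inequality gives stability. ∎

### Step 8: The converse to Pollard's theorem

If $K=\infty$, the claim in Step 2 shows that the largest center norm tends to infinity almost surely. This agrees with both parts of Theorem 4.2, so assume $K<\infty$.

**Weak law.** Suppose $T\to0$. Then $g=0$ and $N=0$. An optimal $r$-codebook exists, and if $r<k$, adding a support point would give $\lambda_{r+1}>0=g$. Hence $r=k$.

By Lemma A.4, the optimal $k$-codebooks then form a nonempty compact set. In Step 7, every limit along $H_n$ has $k$ centers, so no center escapes. The same subsequence argument therefore gives Euclidean convergence in probability.

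If instead $T\not\to0$, then $N\ge1$. Along the capture events with $q=1$, every limit has at most $k-1$ centers. So the largest center norm diverges along these events. By (A.5), the centers are not bounded in probability.

**Strong law.** Suppose $\mathbb E|X|^2<\infty$. Then $T\to0$, so $g=0$ and $r=k$. Since $(\varphi_a)_+\le|x|^2\mathbf 1\{|x|>|a|/2\}$, the law of large numbers shows that, almost surely, $G_{P_n}(e_n)\to0$ for all escaping lists of length at most $k$. Then (A.3) with $l=0$ gives $W_j\ge W_k$, so $j=k$ for every limit. This is almost sure convergence.

Suppose $\mathbb E|X|^2=\infty$. Then $\sum_n\Pr(|X_n|^2>32kKn)=\infty$. By the second Borel–Cantelli lemma, these events almost surely occur infinitely often. Along those indices, Lemma A.8 applies with $q=1$, $y_{n,1}=X_n$ and $\rho_n=|X_n|/4$. Every limit then has at most $k-1$ centers, so $(\hat c_n)$ is unbounded. ∎

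### Step 9: The clipping range

We prove Theorem 5.1. Let $\mu_n$ be the clipped empirical measure.

**Sufficiency.** At most $m_n$ observations are moved. For every $R$, their total displacement divided by $n$ is at most
$$\frac{Rm_n}{n}+\int_{|x|>R}|x|\,dP_n.$$
Thus $(\mu_n)$ is almost surely regular when $m_n/n\to0$.

Put $B_n=\sqrt{2Kn/m_n}$. The number of observations with norm above $B_n$ is binomial with mean at most $m_n/2$. Chernoff's inequality gives $\Pr(\hat B_n>B_n)\le e^{-m_n/6}$. On the complementary event, (A.4) gives $\Delta(\mu_n)\le D_n(B_n)$. By Lemma A.7, for every $\eta>0$,
$$\Pr\{\Delta(\mu_n)>\eta\}\le e^{-m_n/6}+\frac{\sqrt2\,C_{d,k}K}{\eta\sqrt{m_n}}.$$

If $m_n\to\infty$, take $\eta=m_n^{-1/4}$. Lemma A.6 and the subsequence argument give consistency and vanishing excess risk. For constant $m_n$ and $r\ge2$, taking $\eta=\operatorname{gap}/2$ gives the stated bound after enlarging the constant. For $r=1$, every limit already lies in $\mathcal S$.

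**Necessity of $m_n\to\infty$.** Suppose $m_n\le m$ along a subsequence. Let $P=(1-\eta)U+\eta V$, where $U$ is uniform on $k$ distinct points and $V$ is the first law of Section 6.1, placed on a coordinate axis.

We have $W_P=(1-\eta)W_U+\eta W_V$, and $W_V\le4k$ on codebooks of length at most $k$. Hence $\liminf_{\eta\to0}\lambda_k(P)\ge\lambda_k(U)>0$, while $g\le4\eta$. Fix $\eta$ small enough that $r=k$.

For this law, $\nu_n$ converges along the full sequence to a nonzero measure. Use the capture events with $q=1$ and with $M+m$ in place of $M$. Along the chosen subsequence, $(\mu_n)$ is almost surely regular, and at least $M$ observations remain in the ball after clipping. Lemma A.8, (A.5) and (A.2) give inconsistency.

**Necessity of $m_n/n\to0$.** Suppose $m_n\ge\gamma n$ along a subsequence, for some $\gamma\in(0,1)$. Let $P$ have exactly $k$ atoms, with mass greater than $1-\gamma$ at the origin. Then $r=k$. Almost surely, $\hat B_n=0$ eventually along the subsequence, so all returned centers are at the origin. The resulting partition has one cell, and (A.2) gives inconsistency. ∎
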